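# Spider Covers with Irrevocable Legs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spider is a family of arc-disjoint paths, its legs, leading from a center $s$ to distinct terminals. The known algorithms for the Maximum Spider and Spider Cover Problems reroute old legs when they add a terminal. We ask what happens when terminals arrive online and legs cannot be moved. For both problems, every randomized algorithm has competitive ratio $\Omega(n^{1/16})$ on $n$-vertex networks. For each fixed $\varepsilon>0$, the ratio is also $\Omega(k^{1-\varepsilon})$ for $k$ requests on networks of size polynomial in $k$. The networks are planar and known in advance, and one spider suffices offline. If each leg may change wavelength $c$ times, the ratio for Spider Cover is still $\Omega(n^{1/(16(c+1))}/(c+1))$. In contrast, when single-vertex requests arrive in uniformly random order, Spider Cover has an $O(\log^6 n)$-competitive algorithm in every digraph.

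## 1. Introduction

Let $G=(V,E)$ be a simple digraph with $n$ vertices and a center $s$. Following De Santis, Gargano, Hammar, Negro, and Vaccaro [1], a *spider* is a set of arc-disjoint paths from $s$ to distinct other vertices. We call the paths *legs* and their ends *terminals*. A spider *covers* a group $D\subseteq V\setminus\{s\}$ if it has a terminal in $D$. A set is *reachable* if it is the terminal set of a spider. The reachable sets form a matroid [1, Lemma 2.4], whose rank function we denote by $r$.

We study online forms of the two problems of [1]. The algorithm knows $G$ and $s$, groups arrive one at a time, and no leg is ever changed or removed.

*Online Maximum Spider Problem.* The algorithm builds one spider. When an uncovered group arrives, it either adds a leg ending in the group or rejects the group for good. It maximizes the number of groups not rejected.

*Online Spider Cover Problem.* When an uncovered group arrives, the algorithm must add a leg ending in it to an old or a new spider. It minimizes the number of spiders.

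Throughout, the groups are $k$ distinct single vertices, each joined to $s$ by a directed path. We call them *requests* and write $T$ for their set. Our lower bounds therefore apply to arbitrary groups, while our algorithms are for this case only. OPT is the offline optimum. Competitive ratios are taken in expectation against an oblivious adversary, with no additive term.

### 1.1. Motivations

The greedy algorithm of [1] never withdraws a terminal, so it looks like an online algorithm. However, it adds each terminal by a flow augmentation [1, Lemma 2.3], which may reroute all previous legs. In the optical application of [1], a spider is a wavelength and a leg is a live connection. It is natural to ask whether this rerouting can be avoided.

There are reasons to expect that it can. For single-vertex requests, the offline optimum equals the least possible maximum load on an arc, and it is computable by flows ([2]; see also [1, Lemma 3.1]). Moreover, the load can be kept within a factor $O(\log n)$ of optimal online, without rerouting [3].

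We also consider two weaker forms of commitment.

- With *$c$ conversions*, every arc of a leg receives a wavelength, irrevocably. The wavelength changes at most $c$ times along the leg, and legs sharing an arc use different wavelengths on it. The case $c=0$ is Online Spider Cover.
- With *retuning*, only the routes are irrevocable. The algorithm pays for the best partition of its final legs into spiders.

### 1.2. Our Results in Comparison with Previous Work

Bartal, Fiat, and Leonardi [4] proved polynomial lower bounds for randomized online disjoint paths and path coloring with arbitrary pairs of endpoints. Logarithmic ratios for path coloring are known on trees and meshes [5]. The requests in [4] have many different origins, and we know of no earlier polynomial bound for a single source. We prove the following.

(1) Both online problems have ratio $\Omega(n^{1/16})$. For fixed $\varepsilon>0$ they have ratio $\Omega(k^{1-\varepsilon})$ on networks of size $k^{O(1)}$, whereas ratio $k$ is trivial. The networks are planar and acyclic, all vertices except $s$ have degree at most three, and $T$ is reachable. The bounds also hold for edge-disjoint legs in the underlying undirected graphs.

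(2) On the same networks, Spider Cover has ratio $\Omega(n^{1/32})$ with retuning and $\Omega(n^{1/(16(c+1))}/(c+1))$ with $c$ conversions. A polylogarithmic ratio thus requires $\Omega(\log n/\log\log n)$ conversions. For reachable sets of leaves of these networks, that many conversions also suffice.

(3) In every digraph, ratio $2\sqrt n$ is achievable for both problems. If the requests arrive in uniformly random order, ratio $O(\log^6 n)$ is achievable for Spider Cover.

Like [4], we amplify a small gadget recursively and use planarity to force conflicts. With one source, however, the algorithm may choose which arc out of $s$ serves each request. The main work is to show that it must waste most of these arcs. We do this through a game on sorted arrays.

The binary-search adversary in that game is familiar from online labeling [6], where keys may move and the moves are counted. Jain, King, and Mizgerd [7] study the time needed to fill a sorted array from random samples that may be discarded.

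## 2. Filling a Sorted Array

A player has a finite array of slots and sees distinct keys one at a time. Each key is discarded or stored permanently in an empty slot. The stored keys must always increase from left to right. Let $N$ be the number of stored keys. Let $\sigma$ be their *span*, the length of the shortest interval of slots containing them, with $\sigma=0$ if $N=0$.

Fix an integer $B\ge5$ and put $U=2^B-1$. A *random binary search* $u_1,\dots,u_B$ starts with the interval $[U]=\{1,\dots,U\}$. At step $i$, $u_i$ is the midpoint of the current interval, and a fair coin selects the part to its left or to its right as the next interval. Thus all later values lie on the same side of $u_i$.

We define a random sequence $\Sigma_h$ of $B^h$ keys from $[U]^h$, ordered lexicographically. The sequence $\Sigma_0$ consists of the empty string. For $h\ge1$, draw a random binary search and present $B$ *phases*. Phase $i$ is an independent copy of $\Sigma_{h-1}$ with $u_i$ prefixed to every key.

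Fix $\beta\in(0,1]$ and put
$$\gamma=3+\frac1{2^\beta-1},\qquad \delta=(\gamma/B)^{1/(1+\beta)}. \tag{2.1}$$

**Lemma 2.1.** *For every player facing $\Sigma_h$ and every $\lambda>0$,*
$$\mathbb E[N-\lambda\sigma]\le\gamma^h\lambda^{-\beta}\Pr[N>0].$$

*Proof.* We use induction on $h$. For $h=0$ the claim follows from $1-\lambda\le\lambda^{-\beta}$.

Let $h\ge1$. Let $N_i$ and $\sigma_i$ be the number and span of the keys stored in phase $i$. Call phase $i$ *productive* if $N_i>0$. Call it *enclosed* if keys stored in earlier phases lie on both sides of its keys. Once a phase is enclosed, so are all later ones.

For an enclosed phase, let $g_i$ be the number of slots strictly between the nearest previously stored keys on its two sides. Otherwise put $g_i=0$. A last fair coin places an imaginary phase $B+1$ immediately to one side of phase $B$.

We charge different phases different prices for space. Put $w_1=1$, and
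$$w_{i+1}=\begin{cases}2w_i&\text{if phase $i$ is productive and phase $i+1$ is enclosed,}\\ w_i&\text{otherwise.}\end{cases}$$
The weight $w_i$ is known when phase $i$ starts, and it equals $1$ if that phase is not enclosed. Let $S_i$ be the span of all keys stored before phase $i$, and set
$$Z_i=S_i-w_ig_i-\sum_{j<i}w_j\sigma_j .$$

Condition on everything up to the end of phase $i$. The coin that follows this phase is still fair. If the phase is unproductive, then $Z_{i+1}=Z_i$. Otherwise there are three cases.

(a) *Nothing was stored earlier.* The span grows by $\sigma_i$ and the next phase is not enclosed. Hence $Z_{i+1}=Z_i$.

(b) *Earlier keys were stored on exactly one side.* Let $a$ slots separate them from the new keys. The span grows by $a+\sigma_i$. With probability $1/2$ the next phase falls between the old and new keys, and $w_{i+1}g_{i+1}=2a$. Otherwise $g_{i+1}=0$.

(c) *The phase is enclosed.* Then $g_i=a+\sigma_i+a'$, where $a$ and $a'$ count the slots left on the two sides of the new keys. The span is unchanged, and $w_{i+1}g_{i+1}$ equals $2w_ia$ or $2w_ia'$ with equal probability.

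In every case the conditional expectation of $Z_{i+1}$ is $Z_i$. Since $Z_1=0$ and $S_{B+1}=\sigma$, we obtain
$$\mathbb E\sum_{i=1}^B w_i\sigma_i\le\mathbb E\,\sigma. \tag{2.2}$$

There is one phase of type (a) if $N>0$, and none otherwise. Each phase of type (b) is followed by a coin that encloses all remaining phases with probability $1/2$. So at least $j$ phases of type (b) occur with probability at most $2^{1-j}\Pr[N>0]$. The phases of type (c) have weights $2,4,8,\dots$ in this order. Therefore
$$\mathbb E\sum_{i\text{ productive}}w_i^{-\beta}\le\Big(1+2+\sum_{j\ge1}2^{-j\beta}\Big)\Pr[N>0]=\gamma\Pr[N>0]. \tag{2.3}$$

Given the history before phase $i$ and the value $u_i$, the player's moves in that phase form a legal strategy against $\Sigma_{h-1}$. Apply the induction hypothesis to it with price $\lambda w_i$, and sum over $i$:
$$\mathbb E\Big[N-\lambda\sum_iw_i\sigma_i\Big]\le\gamma^{h-1}\lambda^{-\beta}\;\mathbb E\sum_{i\text{ productive}}w_i^{-\beta}.$$
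Together with (2.2) and (2.3), this proves the lemma. □

**Corollary 2.2.** *With $B^h$ slots, every player stores at most $2\delta^hB^h$ keys of $\Sigma_h$ in expectation.*

*Proof.* Take $\lambda=\delta^h$. Then $\lambda\sigma\le\delta^hB^h$ and $\gamma^h\lambda^{-\beta}=\delta^hB^h$. □

## 3. The Lower Bounds

### 3.1. Constructing the Digraph $G_d$

Take a grid with rows directed to the right and columns directed downward. Number the rows from the bottom and the columns from the left. An *input* arc enters each row at its left end, and an *output* arc leaves each column at its bottom.

Split every crossing into two vertices joined by an arc. The first receives the incoming arcs and the second emits the outgoing arcs. All degrees are now at most three. The grid can be drawn in a disc with its inputs in order along the top and its outputs in order along the bottom.

Let $j_1<\dots<j_q$ be columns, with $q$ at most the number of rows. Let path $i$ follow row $i$ to column $j_i$ and then descend. These paths are vertex-disjoint. We call this the *linking property*.

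Let $H_0$ be a single vertex with one input arc. For $j\ge1$, build $H_j$ from a grid with $B^j$ rows and $UB^{j-1}$ columns. Place $U$ copies of $H_{j-1}$ side by side below it, and identify their inputs, in order, with its outputs. The inputs of $H_j$ are those of the grid. Finally, obtain $G_d$ from $H_d$ by making $s$ the tail of all its inputs.

A copy of $H_j$ in $G_d$ is a *$j$-block*. It is joined to the rest of $G_d$ only by its $B^j$ inputs. The $0$-blocks are the *leaves*, which we identify from left to right with the keys in $[U]^d$. Every input of a block has a directed path to every leaf of that block.

The digraph $G_d$ is planar and acyclic. Since $B^2<U$, for fixed $B$ it has
$$n=1+U^d+\sum_{j=1}^d2U^{d-j+1}B^{2j-1}=\Theta(U^d) \tag{3.1}$$
vertices. The request sequence is $\Sigma_d$, so $k=B^d$.

**Lemma 3.1.** *The requests always form a reachable set.*

*Proof.* A $j$-block receives either no requests or exactly $B^j$. In the second case, if $j\ge1$, exactly $B$ of its $(j-1)$-blocks receive requests, and together they have $B^j$ inputs. By the linking property and induction, disjoint directed paths join the inputs of the block to its requests. □

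Until Theorem 3.4 is proved, legs may ignore the directions of arcs, and legs of one wavelength must be edge-disjoint. This covers both the directed and the undirected model.

**Lemma 3.2.** *Suppose two edge-disjoint paths start with inputs of a block, continue inside it, and end at leaves. Then their inputs and their leaves occur in the same left-to-right order.*

*Proof.* Leaves have degree one and the other vertices of the block have degree at most three. Hence the paths share no vertex of the block. They are disjoint curves joining the top of a disc to its bottom, so the Jordan curve theorem gives the claim. □

### 3.2. From Legs to Arrays

Let $a\ge0$, $h\ge1$, and $a+h\le d$. Consider a leg whose terminal lies in the $a$-block $K'$ and the $(a+h)$-block $K$. Its *$(a,h)$-segment* ends with the arc by which the leg first enters $K'$. It starts with the last input of $K$ used before that arc. All inner vertices of the segment lie in $K$ and outside $K'$.

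**Lemma 3.3.** *Suppose an online algorithm assigns legs and wavelengths to some of the requests of $\Sigma_d$, with any number of conversions. For each wavelength $\omega$, the expected number of requests whose $(a,h)$-segment uses only $\omega$ is at most $12\delta^hk$.*

*Proof.* Put $b=B^a$. The requests visit $k/(bB^h)$ of the $(a+h)$-blocks, one after another. Consider one of these visits, and condition on its block $K$ and on the earlier history. The $a$-blocks visited inside $K$ are distributed as $\Sigma_h$, and each receives an independent copy of $\Sigma_a$. A player facing $\Sigma_h$ can therefore simulate the algorithm, generating the $b$ requests for each key itself.

Call a request in $K$ *good* if its segment uses only $\omega$, and let $M$ count the good requests. Their segments are pairwise edge-disjoint. If a segment starts with input number $e$ of $K$, give its request the slot $\lceil e/b\rceil\in[B^h]$.

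Two good requests *clash* if they have the same slot, or if the segment of one uses an input of the $a$-block of the other. In particular, good requests in the same $a$-block clash. Each slot has $b$ inputs, so at most $bM/2$ pairs clash in the first way. Each $a$-block has $b$ inputs, so at most $bM$ pairs clash in the second way.

The player marks each good request independently with probability $p=1/(3b)$. If a marked request clashes with no earlier marked request, the player stores the key of its $a$-block in its slot.

This strategy is legal. If two good requests do not clash, neither segment enters the $a$-block of the other. Extend each segment to a leaf inside its own $a$-block. The extended paths are edge-disjoint, so by Lemma 3.2 their distinct slots are ordered like their keys.

Given the run of the algorithm, the expected number of stored keys is at least
$$pM-p^2\cdot\frac{3bM}2=\frac M{6b}.$$
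Corollary 2.2 now gives $\mathbb E M\le12\delta^hbB^h$. Summing over the visits completes the proof. □

**Theorem 3.4.** *On $G_d$, directed or undirected, one spider reaches all $k$ requests of $\Sigma_d$. Nevertheless, every randomized online algorithm obeys the following bounds in expectation.*

(i) *For Maximum Spider, it covers at most $12\delta^dk$ requests.*

(ii) *For Spider Cover with $c\ge0$ conversions, it uses at least $\delta^{-h}/(48(c+1))$ wavelengths, where $h=\lfloor d/(c+1)\rfloor$.*

(iii) *For Spider Cover with retuning, it pays at least $\delta^{-d/2}/4$.*

*Proof.* The offline claim is Lemma 3.1. Part (i) is Lemma 3.3 with $a=0$ and $h=d$.

For (ii), assume $h\ge1$, since otherwise the claim is trivial. The $(a,h)$-segments of a leg, for $a=0,h,\dots,ch$, have pairwise disjoint sets of inner vertices. One of these $c+1$ segments therefore contains no conversion.

Number the wavelengths in order of first use. Let $M_{a,\omega}$ be the count in Lemma 3.3. If at most $W$ wavelengths are used, then $\sum_a\sum_{\omega\le W}M_{a,\omega}\ge k$. By Markov's inequality, this has probability at most $12(c+1)W\delta^h$. For $W=\delta^{-h}/(24(c+1))$ the probability is at most $1/2$, which proves (ii).

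For (iii), we use the labeling idea behind the online chain partition of Kierstead, McNulty, and Trotter [8]. The slot of a leg is the number of the input of $H_d$ that it starts with. Write $P\prec Q$ if $P$ has a smaller key than $Q$ and a slot at least as large. This is a strict partial order. By Lemma 3.2 comparable legs share an arc, so every chain has length at most the final cost $\chi$.

When a leg is laid, label it with the lengths of the longest chain ending at it and the longest chain starting at it, among the legs laid so far. If two legs are comparable, the later one has a strictly larger label in one coordinate. Hence the legs with any fixed label form a legal play against $\Sigma_d$ with $k$ slots.

If $\chi\le W$, the labels with both coordinates at most $W$ account for all $k$ legs. Corollary 2.2 and Markov's inequality give $\Pr[\chi\le W]\le2W^2\delta^d$. Take $W=\delta^{-d/2}/2$. □

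By averaging, each bound holds for some fixed request sequence, which may depend on the algorithm but not on its random choices.

**Corollary 3.5.** *The following lower bounds on the competitive ratio hold. In the last column $\varepsilon\in(0,1)$ is fixed and $n=k^{O(1)}$, with constants depending on $\varepsilon$.*

| Problem | In terms of $n$ | In terms of $k$ |
|---|---|---|
| Maximum Spider, Spider Cover | $\Omega(n^{1/16})$ | $\Omega(k^{1-\varepsilon})$ |
| Spider Cover, $c$ conversions | $\Omega\big(n^{1/(16(c+1))}/(c+1)\big)$ | $\Omega\big(k^{(1-\varepsilon)/(c+1)}/(c+1)\big)$ |
| Spider Cover, retuning | $\Omega(n^{1/32})$ | $\Omega(k^{(1-\varepsilon)/2})$ |

*Proof.* For the bounds in $n$, take $\beta=1$ and $B=8$. Then $\gamma=4$ and $\delta=2^{-1/2}$, while $n=O(2^{8d})$ by (3.1).

For the bounds in $k$, take $\beta=\varepsilon/2$. Since $1/(1+\beta)>1-\varepsilon$, a sufficiently large constant $B$ gives $\delta\le B^{-(1-\varepsilon)}$. By (3.1), $n=O(k^{\log_BU})$. □

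On these networks, an exponent of order $1/(c+1)$ is the right one.

**Proposition 3.6.** *Any reachable set of leaves of $G_d$ can be served online, in any order, with $c$ conversions and $O(n^{1/(c+1)})$ wavelengths, for fixed $B$.*

*Proof.* Put $h=\lceil d/(c+1)\rceil$. Call a $j$-block a *station* if $j<d$ and $h$ divides $j$. Its *parent* is the next station containing it, or $H_d$ if there is none.

For each station, use the linking property to fix disjoint directed paths to all its inputs. They start at distinct outputs of the top grid of the parent station, or at $s$ if the parent is $H_d$.

The $i$th request inside a station enters by input $i$, which exists because $T$ is reachable. Unless the station is a leaf, the leg runs along row $i$ and turns down the column that feeds its fixed path to the next station. It changes wavelength only at these turns, of which there are at most $c$.

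Name the wavelength of the piece entering a $j$-block station by the parity of $j/h$ and the position of the station within its parent. Pieces entering the same station are disjoint. Other pieces with equal names lie in different parents of the same level, or in disjoint ranges of levels. There are at most $2U^h=O(n^{1/(c+1)})$ names. □

## 4. Online Algorithms

We return to arbitrary digraphs. If OPT spiders cover $T$, then
$$|T\cap X|\le \mathrm{OPT}\cdot r(X)\qquad\text{for all }X\subseteq V\setminus\{s\}. \tag{4.1}$$

### 4.1. Arbitrary Order

**Proposition 4.1.** *Online Spider Cover has a deterministic $2\sqrt n$-competitive algorithm, and Online Maximum Spider has a randomized one.*

*Proof.* While the unassigned vertices contain a reachable set of size at least $\sqrt n$, assign that set to a precomputed spider. This produces at most $\sqrt n$ spiders and leaves a set $X$ with $r(X)<\sqrt n$.

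For Spider Cover, use the precomputed legs outside $X$ and open a new spider for each request in $X$. By (4.1) the cost is at most $2\sqrt n\cdot\mathrm{OPT}$.

For Maximum Spider, with probability $1/2$ serve only the first request. Otherwise serve the requests in a uniformly chosen precomputed spider, if there is one. The expected gain is at least $(\sqrt n+|T\setminus X|)/(2\sqrt n)$, and the optimum is at most $\sqrt n+|T\setminus X|$. □

### 4.2. Random Order

Now $T$ is arbitrary and unknown, but its order is uniformly random. We use past requests to learn routes for future ones. The reweighting is in the spirit of Clarkson [9] and of the random-order set cover algorithm of Gupta, Kehne, and Levin [10].

We need the confluent flow theorem of Chen et al. [11]. Suppose that demands on the nodes of a digraph can be sent to $q$ sinks with at most one unit of flow through each node, counting its own demand. Then one can find in polynomial time a flow in which every node forwards along a single arc and carries at most $1+\ln q$ units.

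Put $L=1+\ln n$, and let
$$\mathcal P=\{y\in\mathbb R_{\ge0}^{V\setminus\{s\}}:y(X)\le r(X)\text{ for all }X\}$$
be the matroid polytope, where $y(X)=\sum_{v\in X}y(v)$.

**Lemma 4.2.** *Given $y\in\mathcal P$, one can efficiently partition its support into cells and choose a route from $s$ to each vertex of the support. Every cell $C$ satisfies $y(C)\le L$, and routes to different cells are arc-disjoint.*

*Proof.* The vector $y$ is a convex combination of reachable sets. Hence $s$ can send $y(v)$ units to every $v$, with at most one unit on each arc.

Form an auxiliary digraph with a node for every arc of $G$, and a node of demand $y(v)$ for every vertex $v\ne s$. The node $v$ points to the arcs entering $v$. An arc with tail $u\ne s$ points to the arcs entering $u$. The sinks are the arcs leaving $s$.

The reversed flow sends at most one unit through each node. The theorem of [11] gives node-disjoint trees rooted at the sinks, each carrying demand at most $L$. These trees define the cells and the routes. □

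Put $R=1+\lceil2\log_2(2n)\ln(n\log_2(2n))\rceil=O(\log^2n)$. The following procedure receives $R$ batches of past requests and a guess $\tau\ge1$ for OPT.

> **Algorithm LEARN$(\tau)$**
>
> Set $\theta=4\tau L$. Let $A_1=\{v\neq s:r(\{v\})=1\}$, and let $y_1$ be $1/n$ on $A_1$ and zero elsewhere.
>
> For $i=1,\dots,R$:
>
> 1. Apply Lemma 4.2 to $y_i$. Call a cell *heavy* if it contains at least $\theta$ requests of batch $i$, and *light* otherwise.
> 2. Let $A_{i+1}$ be the union of the heavy cells.
> 3. To obtain $y_{i+1}$, set $y_i$ to zero outside $A_{i+1}$. Then raise each coordinate $v\in A_{i+1}$ in turn, as far as possible without leaving $\mathcal P$ or exceeding $2y_i(v)$.

Every $y_i$ lies in $\mathcal P$ and has support $A_i$. Its coordinates are multiples of $1/n$. Step 3 takes polynomial time by submodular minimization.

**Lemma 4.3.** *If $\tau\ge\mathrm{OPT}$, every vertex of $T$ lies in a light cell of some round.*

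*Proof.* Put $n_i=|T\cap A_i|$. Round $i$ has at most $n_i/\theta$ heavy cells, so $y_i(A_{i+1})\le n_i/(4\tau)$.

A vertex of $A_{i+1}$ whose weight is not doubled belongs to a tight set, that is, a set $X$ with $y_{i+1}(X)=r(X)$. By submodularity, the union $F$ of all tight sets is tight. By (4.1),
$$|T\cap F|\le\tau\,r(F)=\tau\,y_{i+1}(F)\le2\tau\,y_i(A_{i+1})\le n_i/2 .$$
So at least half of the vertices of $T\cap A_i$ either leave or have their weight doubled.

Consider
$$\Psi_i=\sum_{v\in T\cap A_i}\log_2\frac2{y_i(v)}.$$
Every term lies between $1$ and $\log_2(2n)$, and no term increases. Hence
$$\Psi_{i+1}\le\Psi_i-\frac{n_i}2\le\Big(1-\frac1{2\log_2(2n)}\Big)\Psi_i .$$
Since $\Psi_1\le n\log_2(2n)$, the choice of $R$ gives $\Psi_{R+1}<1$. Thus $T\cap A_{R+1}$ is empty. □

The online algorithm gives each of the first $R$ requests its own spider. For $m=R,2R,4R,\dots$, *epoch $m$* consists of requests $m+1,\dots,2m$, as far as they exist. At its start, split the first $m$ requests into $R$ consecutive batches of size $m/R$. Run LEARN$(\tau)$ on these batches for each power of two $1\le\tau\le2n$.

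When $v$ arrives, take the smallest $\tau$ for which $v$ lies in a light cell, say in round $i$. If $v$ is the $j$th request of the epoch assigned to that cell, add its route to the spider named $(m,\tau,i,j)$. The legs of one spider belong to different cells of one partition, so they are arc-disjoint.

**Theorem 4.4.** *In every digraph, if distinct single-vertex requests arrive in uniformly random order, this polynomial-time algorithm uses $O(\log^6n)\cdot\mathrm{OPT}$ spiders in expectation. It needs to know neither $k$ nor OPT.*

*Proof.* By Lemma 4.3 every request is served, using a guess $\tau<2\,\mathrm{OPT}$.

Fix $m$, $\tau$, and $i$. Condition on the batches before batch $i$, which determine the cells of round $i$. Condition also on the set $Y$ formed by batch $i$ together with the requests of epoch $m$. Batch $i$ is then a uniformly random subset of $Y$ of fixed size at least $|Y|/(R+1)$.

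Suppose a cell contains at least $8(R+1)\theta$ elements of $Y$. It then contains at least $8\theta$ requests of batch $i$ in expectation. By the Chernoff bound for sampling without replacement [12], it is light with probability at most $e^{-3\theta}\le n^{-12}$.

There are $O(n\log^4n)$ cells over all epochs, guesses, and rounds. So, with probability $1-O(n^{-10})$, every index $j$ used with guess $\tau$ is at most $32(R+1)\tau L$. In that case the number of spiders is at most
$$R+O(\log n)\sum_{\tau<2\,\mathrm{OPT}}32R(R+1)\tau L=O(\log^6n)\cdot\mathrm{OPT},$$
where $\tau$ ranges over powers of two. In the remaining case the number is at most $n$. □

## 5. Final Comments

The rerouting in the augmentation step of [1] cannot be dispensed with. Without it, a request set that fits in one spider can force polynomially many. This remains so with retuning or with any constant number of conversions, but not when the order of arrival is random.

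In terms of $k$, the exponent in the basic lower bound is optimal. In terms of $n$, we leave a gap between $1/16$ and $1/2$, and we do not claim to improve the exponents of [4] for arbitrary pairs. Our lower bound for Maximum Spider does not cover algorithms that may drop accepted legs. We also do not know whether polylogarithmically many conversions give a polylogarithmic ratio in all digraphs, or whether Theorem 4.4 extends to larger groups.
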